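# Sharp conditions for valid inference after preliminary testing of covariate balance in controlled trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analysts of randomized trials often test baseline balance and adjust for covariates only when the test rejects. When can the resulting confidence interval be trusted? Zhao and Ding (2023) showed that the interval based on the analysis of covariance is asymptotically valid under equal allocation or constant treatment effects, and can undercover otherwise. We determine exactly which allocations are safe. With $J$ covariates, treatment proportions $(e_0,e_1)$, and a confidence level of at least 90%, the interval is asymptotically valid for all populations and all thresholds of the Mahalanobis balance test if and only if
$$(e_1-e_0)^2/(e_0e_1)\le \Gamma(J/2+1)(2e/J)^{J/2}.$$
In particular, every allocation ratio up to 3.8:1 is safe under arbitrary effect heterogeneity. We also find the exact worst-case coverage over all allocations. We then study the procedure, left open in their work, that adjusts only for the significantly imbalanced covariates. Its fully interacted version remains valid for uncorrelated covariates. With correlated covariates, its variance can exceed that of the difference in means by a factor of order $J$, and its coverage can tend to zero as $J$ grows, even with equal allocation and no treatment effect.

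## 1. Introduction

### 1.1. Preliminary test of covariate balance

Using a balance test to choose the analysis changes the distribution of the reported estimator. Permutt (1990) and Mutz, Pemantle and Pham (2019) examined the consequences under parametric models. Zhao and Ding (2023) developed a randomization-based theory for the procedure that adjusts for all covariates when a Mahalanobis test rejects, and for none otherwise. Their Theorem 2 shows that the fully interacted version gives an asymptotically valid interval. For the analysis of covariance, it guarantees validity under equal allocation or constant effects, and their simulation exhibits undercoverage at a ratio of 19:1. Common designs such as 2:1 and 3:1 are not covered. Neither is the practice of selecting covariates one by one according to their balance.

Subsequent work addresses related questions. De Chaisemartin and D'Haultfœuille (2024) showed that inference is conservative conditional on passing a symmetric preliminary test of a true hypothesis. Sarfati and Vilfort (2026) residualized the estimator on the diagnostic, and Zhao and Johansson (2026) studied randomization tests that condition on the imbalance. Lu and Ding (2025) studied selecting covariates to minimize the $p$-value for the treatment effect. These results do not determine the overall coverage when a balance test decides which regression is reported.

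### 1.2. Our contributions

First, we replace the equal-allocation condition in Theorem 2(ii) of Zhao and Ding (2023) with a necessary and sufficient condition, for every number of covariates (Theorem 1).

Second, we consider a given balance test (Theorem 2). We derive a necessary condition that is also sufficient when the number of covariates is large enough, and we compute the worst-case coverage.

Third, we extend the theory to variable selection. The guarantees for the fully interacted regression survive when separately tested covariates are uncorrelated (Theorem 3). In general they fail, by the largest order possible (Theorem 4).

### 1.3. Notation and definitions

Let $\varphi$ be the standard normal density and $q$ the standard normal $1-\alpha/2$ quantile. Let $f_k$ be the $\chi^2_k$ density. Let $\epsilon\sim\mathcal N(0,1)$ and $D\sim\mathcal N(0,I_J)$ be independent, and put $\pi_a=P(\|D\|^2<a)$.

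A *population* means a sequence of finite populations satisfying Condition S1 in the Supplementary Material. An interval is *asymptotically valid* if its limiting coverage is at least $1-\alpha$. An estimator $\hat\tau$ is *at least as efficient* as another if its value of $\lim P(\sqrt N|\hat\tau-\tau|\le t)$ is at least as large for all $t>0$. Its *asymptotic variance* is the variance of the limit law of $\sqrt N(\hat\tau-\tau)$. Limits in $N$ hold $J$ fixed. All proofs are in the Supplementary Material.

## 2. Basic setting of the treatment-control trial

### 2.1. Potential outcomes and regression estimators

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and a centered covariate vector $x_i\in\mathbb R^J$. The target $\tau$ is the mean of $\tau_i=Y_i(1)-Y_i(0)$. Complete randomization assigns $Ne_z$ units to level $z\in\{0,1\}$. We observe the assignment $Z_i$ and the outcome $Y_i=Y_i(Z_i)$.

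Let $\hat\tau_{\rm N},\hat\tau_{\rm F},\hat\tau_{\rm L}$ be the coefficients of $Z_i$ in the least squares fits of $Y_i$ on $(1,Z_i)$, on $(1,Z_i,x_i)$, and on $(1,Z_i,x_i,Z_ix_i)$. They are the difference in means, the analysis of covariance estimator, and the estimator of Lin (2013). Denote their asymptotic variances by $v_*$ and their Eicker–Huber–White standard errors by $\widehat{\rm se}_*$. Put ${\rm CI}_*=[\hat\tau_*\pm q\,\widehat{\rm se}_*]$.

Let $S_x^2$ and $S_\tau^2$ be the finite-population covariance of $x_i$ and variance of $\tau_i$. Let $\gamma_z$ be the slope in the fit of $Y_i(z)$ on $(1,x_i)$ over all units, and put $\delta=\gamma_1-\gamma_0$. From now on these symbols, and $e_z$, also denote their limits. Define
$$\lambda=\frac{(e_1-e_0)^2}{e_0e_1},\qquad R^2=1-\frac{v_{\rm L}}{v_{\rm N}},\qquad R_\tau^2=\frac{\delta^{\top}S_x^2\delta}{S_\tau^2}\in[0,1],$$
with $R^2_\tau=0$ if $S_\tau^2=0$. The last quantity is the share of effect variation explained by the covariates (Ding, Feller and Miratrix 2019).

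### 2.2. Preliminary-test procedures

Let $\hat\tau_x$ be the difference in covariate means, and let $M=\hat\tau_x^\top{\rm cov}(\hat\tau_x)^{-1}\hat\tau_x$. Given $a>0$, the procedure *without variable selection* reports
$${\rm CI}_{{\rm pt},*}=\begin{cases}{\rm CI}_{\rm N}&\text{if }M<a,\\ {\rm CI}_*&\text{if }M\ge a,\end{cases}\qquad(*={\rm F},{\rm L}).$$

The procedure *with variable selection* splits the covariates into prespecified blocks and computes the Mahalanobis distance $M_k$ of each block. It adjusts for the union $\hat K$ of the blocks with $M_k\ge a_k$, where $a_k>0$. Denote its outputs by $\hat\tau_{{\rm vs},*}$, $\widehat{\rm se}_{{\rm vs},*}$ and ${\rm CI}_{{\rm vs},*}$. A single block gives the first procedure. Blocks of size one give *marginal tests*, which are asymptotically equivalent to covariate-wise two-sample $t$-tests.

## 3. Preliminary test based on the Mahalanobis distance

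### 3.1. The allocations that ensure validity

Define
$$\lambda_J=\frac1{2\max_a f_{J+2}(a)}=\frac1{2f_{J+2}(J)}=\Gamma(J/2+1)\left(\frac{2e}{J}\right)^{J/2}.$$
Theorem 1 is our main result.

**Theorem 1.** *Fix $0<\alpha\le0.1$, $J\ge1$ and $(e_0,e_1)$.*

1. *${\rm CI}_{\rm pt,F}$ is asymptotically valid for every $a>0$ at every population with $\lambda R_\tau^2\le\lambda_J$.*
2. *${\rm CI}_{\rm pt,F}$ is asymptotically valid for all $a>0$ and all populations if and only if $\lambda\le\lambda_J$.*

Both cases covered by Zhao and Ding (2023) have $\lambda R_\tau^2=0$. Theorem 1 raises this zero to $\lambda_J$, and no larger constant works. The smallest value is $\lambda_1=(\pi e/2)^{1/2}$, and $\lambda_J\sim(\pi J)^{1/2}$. Table 1 converts the condition to allocation ratios.

*Table 1. Largest safe ratio of the two group sizes, rounded down.*

| $J$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
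| $\lambda_J$ | 2.066 | 2.718 | 3.243 | 4.097 | 5.699 | 7.993 |
| Ratio | 3.80 | 4.49 | 5.04 | 5.92 | 7.56 | 9.89 |

The reason for a safe range is that effect heterogeneity acts in two directions. It creates the excess variance $v_{\rm F}-v_{\rm L}=\lambda R_\tau^2S_\tau^2$, which a rejected balance test amplifies. It also adds $S_\tau^2$ to the variance estimators. The theorem identifies when the second effect always compensates for the first.

### 3.2. Coverage rates under a given balance test

**Theorem 2.** *Fix $\alpha\in(0,1)$.*

1. *If $2\lambda f_{J+2}(a)>1$, then ${\rm CI}_{\rm pt,F}$ has limiting coverage below $1-\alpha$ at some population.*
2. *Fix $\alpha_0\in(0,1)$ and let $a$ be the $1-\alpha_0$ quantile of $\chi^2_J$. There is $J_0=J_0(\alpha,\alpha_0)$ such that, for $J\ge J_0$, the interval is asymptotically valid for all populations if and only if $2\lambda f_{J+2}(a)\le1$.*
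3. *For each $J$ and $a$, the infimum of the limiting coverage over all allocations and populations is*
$$1-\alpha\pi_a-P(|D_1|>q,\ \|D\|^2\ge a).$$
*This is at least $(1-\alpha)^2$, with equality when $J=1$ and $a=q^2$.*

A nominal 95% interval thus has limiting coverage of at least 90.25%, and this floor is sharp.

## 4. Preliminary test with variable selection

### 4.1. Guarantees that remain

**Theorem 3.**

1. *For any blocks, $\hat\tau_{\rm L}$ is at least as efficient as $\hat\tau_{\rm vs,L}$. The asymptotic variance of $\hat\tau_{\rm vs,L}$ is at most $v_{\rm N}\{1+(J-1)R^2\}$. Its interval is asymptotically valid if $q^2$ is replaced by the $1-\alpha$ quantile of $\chi^2_{J+1}$.*
2. *Suppose that different blocks are uncorrelated in the limit. Then $\hat\tau_{\rm vs,L}$ is at least as efficient as $\hat\tau_{\rm N}$, and ${\rm CI}_{\rm vs,L}$ is asymptotically valid, both overall and given $\hat K$.*

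With one block, Theorem 3 recovers the validity of ${\rm CI}_{\rm pt,L}$ and its efficiency comparisons with $\hat\tau_{\rm N}$ and $\hat\tau_{\rm L}$ in Zhao and Ding (2023). Part 2 adapts their use of the Gaussian correlation inequality. The enlarged critical value is the Scheffé bound, a version of which appears in Theorem 3 of Lu and Ding (2025).

### 4.2. Failure under correlated covariates

The variance bound and critical value in Theorem 3(1) grow like $J$ and $\sqrt J$. Ordinary marginal tests attain both orders.

**Theorem 4.** *Use marginal tests with a common threshold $a>0$. Fix any allocation, any $R^2\in(0,1)$ and any $\rho>0$. For each $J\ge2$ there is a population with this $R^2$, with $\tau_i=0$ for all $i$, and with all limiting correlations between distinct covariates in $[0,\rho]$, such that the following hold for $*={\rm F},{\rm L}$.*

1. *For some $c>0$ and all large $J$, the asymptotic variance of $\hat\tau_{{\rm vs},*}$ is at least $cJv_{\rm N}$.*
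2. *For any positive critical values $k_J=o(\sqrt J)$,*
$$\lim_{J\to\infty}\lim_{N\to\infty}P\left(|\hat\tau_{{\rm vs},*}-\tau|\le k_J\,\widehat{\rm se}_{{\rm vs},*}\right)=0.$$

The mechanism is regression to the mean. The fit uses the imbalance of the selected covariates to predict that of the omitted ones. The selected imbalances are extreme by construction, so the predictions err systematically, and the errors accumulate.

Berk et al. (2013) obtained critical values of order $\sqrt J$ for selection that searches the outcomes for significance. In Theorem 4 the rule is prespecified and never sees the outcomes.

## 5. Discussion

Without variable selection, moderately unequal allocation does not compromise overall coverage. With variable selection, even equal allocation and full interactions give no protection. Always using $\hat\tau_{\rm L}$ remains the more efficient choice in both cases.

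Several questions remain. For a single threshold and small $J$, we have not classified the range $\lambda_J<\lambda\le1/\{2f_{J+2}(a)\}$. Theorem 1 concerns overall coverage, and does not remove the undercoverage given $M\ge a$ found by Zhao and Ding (2023). We also do not address their conjecture that variable selection may help when $J$ is comparable to $N$.

## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41, 802–837.

de Chaisemartin, C. and D'Haultfœuille, X. (2024). Under the null of valid specification, pre-tests cannot make post-test inference liberal. Preprint.

Ding, P., Feller, A. and Miratrix, L. (2019). Decomposing treatment effect variation. *J. Amer. Statist. Assoc.* 114, 304–317.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

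Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Ann. Appl. Stat.* 7, 295–318.

Lu, X. and Ding, P. (2025). Rerandomization for covariate balance mitigates $p$-hacking caused by strategically selecting covariates in regression adjustment. arXiv:2505.01137.

Mutz, D. C., Pemantle, R. and Pham, P. (2019). The perils of balance testing in experimental design: Messy analyses of clean data. *Amer. Statist.* 73, 32–42.

Permutt, T. (1990). Testing for imbalance of covariates in controlled experiments. *Stat. Med.* 9, 1455–1462.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.

Sarfati, R. and Vilfort, V. (2026). Integrating diagnostic checks into estimation. arXiv:2604.16690.

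Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. *J. Econometrics* 225, 278–294.

Zhao, A. and Ding, P. (2023). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.

Zhao, Z. and Johansson, P. (2026). Randomization tests that condition on high-dimensional covariate balance. arXiv:2612.34077.

# Supplementary Material

Section S1 collects the assumptions and known limits. Section S2 proves the lemmas. Sections S3 and S4 prove the theorems.

## S1. Regularity conditions and known results

**Condition S1.** As $N\to\infty$, the proportions $e_z$ have limits in $(0,1)$. The first two joint moments of $\{Y_i(0),Y_i(1),x_i\}$ converge, and the fourth moments are bounded. The matrix $S_x^2$ and its limit are nonsingular, and $v_{\rm L}>0$.

This is the condition of Zhao and Ding (2023), with nondegeneracy made explicit. It implies the following known facts (Lin 2013; Li and Ding 2017; Zhao and Ding 2021; see also Lemma S1 of Zhao and Ding 2023). Write $S_z^2$ for the limiting variance of $Y_i(z)$, and put $\eta=e_1\gamma_0+e_0\gamma_1$.

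**(F1)** $\sqrt N(\hat\tau_{\rm N}-\tau,\hat\tau_x)$ converges in law to a centered normal vector $(A,T)$ with
$${\rm var}(A)=v_{\rm N}=\frac{S_0^2}{e_0}+\frac{S_1^2}{e_1}-S_\tau^2,\qquad {\rm cov}(T)=\frac{S_x^2}{e_0e_1},\qquad E(A\mid T)=\eta^\top T.$$

**(F2)** $\hat\tau_*=\hat\tau_{\rm N}-\hat\gamma_*^\top\hat\tau_x$, where in probability $\hat\gamma_{\rm L}\to\eta$ and $\hat\gamma_{\rm F}\to e_0\gamma_0+e_1\gamma_1=\eta+(e_1-e_0)\delta$.

**(F3)** In probability, $N\widehat{\rm se}_*^2\to v_*+S_\tau^2$ for $*={\rm N},{\rm F}$, and $N\widehat{\rm se}_{\rm L}^2\to v_{\rm L}+(1-R_\tau^2)S_\tau^2$.

By (F1) and (F2),
$$v_{\rm N}-v_{\rm L}=\frac{\eta^\top S_x^2\eta}{e_0e_1},\qquad v_{\rm F}-v_{\rm L}=\lambda R_\tau^2S_\tau^2.\tag{S1}$$

Our examples use *linear populations*. Given $\Sigma>0$ and $\gamma_0,\gamma_1$, fix a realization of independent vectors $(x_i,w_i)\sim\mathcal N\{0,{\rm diag}(\Sigma,1)\}$. Center the $x_i$ and set $Y_i(z)=x_i^\top\gamma_z+w_i$. By the strong law, almost every realization satisfies Condition S1 with
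$$S_x^2=\Sigma,\qquad S_\tau^2=\delta^\top\Sigma\delta,\qquad v_{\rm L}=1/(e_0e_1).$$

## S2. Lemmas

### S2.1. An identity for the coverage rate

For $0\le s\le1$ and $t>0$, define
$$X_s=\sqrt{1-s}\,\epsilon+\sqrt s\,D_1,\qquad H(s,t)=P(|X_s|>t,\ \|D\|^2<a).$$
The function $H$ is continuous. For $s<1$ and $k=1,3$, let
$$V_k=(1-s)\chi^2_k\!\left(\frac{st^2}{1-s}\right)+\chi^2_{J-1}.$$
Here the summands are independent, the argument in parentheses is the noncentrality, and $\chi^2_0=0$. Put $F_k=P(V_k<a)$, and let $p$ be the density of $V_3$ at $a$. These are functions of $(s,t)$.

We use the standard representation $\chi^2_k(\kappa)\sim\chi^2_k+\chi^2_{2L}$, with independent summands and $L\sim{\rm Poisson}(\kappa/2)$.

**Lemma S1.** *The functions $p,F_1,F_3$ are continuous on $[0,1)\times(0,\infty)$, and $p(0,t)=f_{J+2}(a)$. For $0<s<1$,*
$$\partial_tH=-2\varphi(t)F_1,\qquad \partial_sH=-2t\varphi(t)p,\qquad F_1=F_3+2(1-s)p.$$

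*Proof.* Given $X_s=t$, we have $D_1\sim\mathcal N(\mu,1-s)$ with $\mu=t\sqrt s$. Together with symmetry, this gives the first identity. Let $g$ denote this conditional density.

For the other two identities, first take $J=1$ and $c=\sqrt a$. The explicit noncentral $\chi^2_3$ density gives
$$p=\frac{g(c)-g(-c)}{2\mu}.$$
Plackett's (1954) identity states that the derivative of a standard bivariate normal upper-orthant probability in the correlation equals the density at the corner. Apply it to
$$H=2\{P(X_s>t,D_1>-c)-P(X_s>t,D_1>c)\},$$
where the correlation is $\sqrt s$. We obtain
$$\partial_sH=-s^{-1/2}\varphi(t)\{g(c)-g(-c)\}=-2t\varphi(t)p.$$
The third identity follows from $P(\chi^2_k<z)-P(\chi^2_{k+2}<z)=2f_{k+2}(z)$ by Poisson mixing and rescaling.

For general $J$, condition on $D_2,\dots,D_J$, replace $a$ by $(a-\sum_{j\ge2}D_j^2)_+$, and average. The conditional value of $p$ is continuous in $(s,t)$ and at most $\sup f_3/(1-s)$. Dominated convergence therefore justifies the differentiation and gives continuity. ∎

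Put $r_*=1-v_{\rm L}/v_*\in[0,1)$ for $*={\rm N},{\rm F}$, and put $d=S_\tau^2/v_{\rm L}$. From now on, evaluate $p$ and $F_k$ along the path
$$y=d(1-s),\qquad t=t(s)=q\sqrt{1+y}.$$
Define the decreasing convex function
$$\Omega(y)=(1+y)^{-1/2}e^{-q^2y/2}.$$

**Lemma S2.** *The limit $\mathcal E=\lim P(\tau\notin{\rm CI}_{\rm pt,F})$ depends on the population only through $(r_{\rm N},r_{\rm F},d)$, and is nonincreasing in $d$. With $u=d(1-r_{\rm F})$,*
$$\frac{\mathcal E-\alpha}{q\varphi(q)}=\int_{r_{\rm N}}^{r_{\rm F}}(2p-dF_3)\,\Omega(y)\,{\rm d}s-\int_0^u\Omega(z)\,{\rm d}z.\tag{S2}$$

*Proof.* By (F1) and (F2), the limit of $\sqrt N(\hat\tau_*-\tau)$ is a linear function of $T$ plus an independent $\mathcal N(0,v_{\rm L})$ variable. Standardizing and rotating $T$ shows that $\{(N/v_*)^{1/2}(\hat\tau_*-\tau),M\}$ converges in law to $(X_{r_*},\|D\|^2)$. By (F3), $N\widehat{\rm se}_*^2/v_*\to1+d(1-r_*)$. Hence
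$$\mathcal E=P\{|X_{r_{\rm N}}|>t(r_{\rm N}),\ \|D\|^2<a\}+P\{|X_{r_{\rm F}}|>t(r_{\rm F}),\ \|D\|^2\ge a\}.\tag{S3}$$
This expression is defined for all $d\ge0$ and is nonincreasing in $d$.

With $\Psi(s)=H\{s,t(s)\}$, it equals $\Psi(r_{\rm N})-\Psi(r_{\rm F})+P\{|\epsilon|>t(r_{\rm F})\}$. Since $t'(s)=-q^2d/(2t)$, Lemma S1 gives
$$-\Psi'(s)=\frac{q^2\varphi(t)}{t}\{2(1+y)p-dF_1\}=q\varphi(q)\,\Omega(y)\,(2p-dF_3).$$
Finally, differentiation in $u$ verifies that $\alpha-P(|\epsilon|>q\sqrt{1+u})=q\varphi(q)\int_0^u\Omega$. ∎

**Lemma S3.** *Let $\ell>0$. Suppose that for every $r\in(0,1)$, with $d=r/\{\ell(1-r)\}$ and $u=r/\ell$,*
$$\int_0^r(2p-dF_3)_+\,\Omega(y)\,{\rm d}s\le\int_0^u\Omega(z)\,{\rm d}z.\tag{S4}$$
*Then $\mathcal E\le\alpha$ at every population with $\lambda R_\tau^2\le\ell$.*

*Proof.* Lowering $d$ cannot decrease (S3). If $r_{\rm F}\le r_{\rm N}$, lower $d$ to zero and use (S2) with $p\ge0$. Otherwise put $r=r_{\rm F}>0$. By (S1), $r/(1-r)=\lambda R_\tau^2d\le\ell d$. Lower $d$ to $r/\{\ell(1-r)\}$ and apply (S2) and (S4). ∎

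### S2.2. Inequalities

Put $n=J+2$ and $\nu=3/n\le1$.

**Lemma S4.** *For all $a>0$, $d\ge0$ and $0\le s<1$,*
$$2p-dF_3\le\lambda_J^{-1}(1-s)^{-\nu}(1+2y/n)^{-J/2}.$$

*Proof.* By the Poisson representation,
$$V_3\sim(1-s)\chi^2_3+\chi^2_{J-1}+\Delta,\qquad \Delta\ge0,\quad E\Delta=st^2,\tag{S5}$$
with independent summands. In polar coordinates, the first two terms sum to $Q\chi^2_n$, where
$$Q=1-s(\Theta_1^2+\Theta_2^2+\Theta_3^2)\ge1-s$$
and $\Theta$ is uniform on the unit sphere of $\mathbb R^n$, independently of $\chi^2_n$.

The mean $E(Q^{-n/2})$ is the volume of the ellipsoid $\{z:\|z\|^2-s(z_1^2+z_2^2+z_3^2)\le1\}$ divided by that of the unit ball. It thus equals $(1-s)^{-3/2}$. Jensen's inequality gives $E(Q^{-1})\le(1-s)^{-\nu}$.

Condition on $(Q,\Delta)$ and put $b=(a-\Delta)/Q$. If $b\le0$, the contribution to $2p-dF_3$ is zero. If $b>0$, then $P(\chi^2_n<b)\ge2bf_n(b)/n$, because $f_n(z)/z^{J/2}$ is decreasing. Since $dQ\ge y$, the contribution is
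$$\frac{2f_n(b)}Q-dP(\chi^2_n<b)\le\frac{2f_n(b)}Q\left(1-\frac{yb}n\right)\le\frac{2f_n(b)e^{-yb/n}}Q.$$
With $\theta=1+2y/n$, we have
$$2f_n(b)e^{-yb/n}=2\theta^{-J/2}f_n(\theta b)\le\theta^{-J/2}/\lambda_J.$$
Taking expectations completes the proof. ∎

**Lemma S5.** *We have $\lambda_1<25/12$. For every $J\ge1$, we have $\lambda_J>2$ and $\nu\lambda_J\le\lambda_1$.*

*Proof.* The values $\lambda_1=(\pi e/2)^{1/2}=2.066\ldots$ and $\lambda_2=e$ settle $J\le2$. Stirling's bounds give
$$\sqrt{\pi J}<\lambda_J<\sqrt{\pi J}\,e^{1/(6J)}.$$
The function $3\sqrt{\pi J}\,e^{1/(6J)}/(J+2)$ decreases for $J\ge3$ and is below $2$ at $J=3$. ∎

**Lemma S6.** *For $0<r<1$,*
$$h(r):=\int_r^{r/(1-r)}\frac{e^{-\zeta/2}}\zeta\,{\rm d}\zeta\le r.$$

*Proof.* We have $h(0+)=0$ and
$$rh'(r)=\frac{e^{-r/\{2(1-r)\}}}{1-r}-e^{-r/2}.$$
The logarithm of the first term is $\sum_{k\ge1}(1/k-1/2)r^k\le r/2-r^3/6$. Therefore
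$$rh'(r)\le2\sinh(r/2)-e^{r/2}(1-e^{-r^3/6})\le r+\frac{r^3}{20}-\frac{r^3}7\le r.$$
The middle step uses $1-e^{-z}\ge z/(1+z)$, the power series of $\sinh$, and $2\sinh(1/2)<1.05$. Thus $h'\le1$. ∎

## S3. Proof of the results without variable selection

**Proof of Theorem 1(1).** We verify (S4) with $\ell=\lambda_J$. For $0\le s\le r$ we have $y\ge u$, and $u=r/\lambda_J<1/2$. Also, $\alpha\le0.1$ implies $q^2>5/2$. Using $\log(1+z)\ge z/(1+z)$,
$$\frac J2\log\left(1+\frac{2y}n\right)\ge\frac{Ju}{n+2u}\ge\frac u4,$$
$$\log\frac{\Omega(u/2)}{\Omega(y)}\ge\frac12\log\frac{1+u}{1+u/2}+\frac54\left(y-\frac u2\right)\ge\frac u6+\frac54\left(y-\frac u2\right).$$
The two lower bounds sum to $5y/4-5u/24\ge25y/24$.

Put $\zeta=\lambda_Jy=r(1-s)/(1-r)$. Lemma S5 gives $25y/24\ge\lambda_1y/2\ge\nu\zeta/2$. Combining these bounds with Lemma S4,
$$(2p-dF_3)_+\,\Omega(y)\le\frac{\Omega(u/2)}{\lambda_J}\left(\frac{e^{-\zeta/2}}{1-s}\right)^{\nu}.$$
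Changing variables from $s$ to $\zeta$ shows that $\int_0^re^{-\zeta/2}(1-s)^{-1}{\rm d}s=h(r)$. Since $\nu\le1$, Jensen's inequality and Lemma S6 yield
$$\int_0^r(2p-dF_3)_+\,\Omega(y)\,{\rm d}s\le\frac{r\,\Omega(u/2)}{\lambda_J}\left\{\frac{h(r)}r\right\}^\nu\le u\,\Omega(u/2)\le\int_0^u\Omega.$$
The last step uses the convexity of $\Omega$. Lemma S3 completes the proof. ∎

**Proof of Theorem 2(1).** Take a linear population with $\Sigma=I_J$, $\gamma_1=e_1\delta$ and $\gamma_0=-e_0\delta$, where $\delta\ne0$. Then $\eta=0$, $r_{\rm N}=0$ and $R_\tau^2=1$. As $\|\delta\|$ varies, $r=r_{\rm F}$ takes every value in $(0,1)$, and $d=r/\{\lambda(1-r)\}$.

As $r\downarrow0$, Lemmas S1 and S2 give
$$\mathcal E-\alpha=q\varphi(q)\,r\,\{2f_{J+2}(a)-1/\lambda+o(1)\}.$$
This is positive for small $r$ when $2\lambda f_{J+2}(a)>1$. ∎

**Proof of Theorem 1(2).** Sufficiency follows from Theorem 1(1) and $R_\tau^2\le1$. Necessity is Theorem 2(1) with $a=J$. ∎

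**Proof of Theorem 2(2).** Necessity is part 1. For sufficiency, write $f=f_{J+2}(a)$ and verify (S4) with $\ell=1/(2f)$. Constants below depend only on $(\alpha,\alpha_0)$.

The central and local limit theorems for chi-squared variables give $P(\chi^2_{J+2}<a)\to1-\alpha_0$ and $f\asymp J^{-1/2}$. The characteristic function of $\chi^2_{J-1}$ has modulus $(1+4z^2)^{-(J-1)/4}$, so Fourier inversion gives
$$\sup f_{J-1}=O(J^{-1/2}),\qquad \sup|f_{J-1}'|=O(J^{-1}).$$
Thus, for large $J$, we have $u\le1$ and $p\le\sup f_{J-1}\le Cf$. Choose $y_0$ with $C\,\Omega(y_0)\le\Omega(1)$. We claim that for large $J$ and all $0\le s\le r<1$,
$$(2p-dF_3)_+\,\Omega(y)\le2f\,\Omega(u).\tag{S6}$$

If $y\ge y_0$, this follows from the choice of $y_0$.

If $y<y_0$, then $t$ is bounded. By (S5), $V_3$ differs from $\chi^2_3+\chi^2_{J-1}$ by $\Delta-s\chi^2_3$, whose absolute mean is at most $s(t^2+3)$. Conditioning on $(\chi^2_3,\Delta)$ therefore gives, uniformly,
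$$p=f+O(s/J),\qquad F_3=1-\alpha_0+o(1).$$
Since $d\ge2fs$, for large $J$ we obtain
$$2p-dF_3\le2f+s\left[O(J^{-1})-2f\{1-\alpha_0+o(1)\}\right]\le2f.$$
As $y\ge u$, this proves (S6).

Integrating (S6) bounds the left side of (S4) by $u\,\Omega(u)\le\int_0^u\Omega$. ∎

**Proof of Theorem 2(3).** Lower $d$ to zero in (S3). By Lemma S1, $H(s,q)$ is nonincreasing in $s$, so
$$\mathcal E\le\alpha+H(0,q)-H(1,q)=\alpha\pi_a+P(|D_1|>q,\ \|D\|^2\ge a).$$
The populations from part 1 approach this bound when we let $\lambda\to\infty$ with $r$ fixed, and then let $r\uparrow1$.

The bound is at most $\alpha\pi_a+\min(\alpha,1-\pi_a)\le2\alpha-\alpha^2$. It equals $2\alpha-\alpha^2$ when $J=1$ and $a=q^2$. ∎

## S4. Proof of the results with variable selection

For a fixed set $K$ of covariates, put
$$A_K=A-E(A\mid T_K),\qquad v_K={\rm var}(A_K)\in[v_{\rm L},v_{\rm N}].$$
Apply (F1)–(F3) to each of the finitely many sets $K$. The scaled errors of the fully interacted estimators converge to the $A_K$, jointly with $\sqrt N\hat\tau_x$ converging to $T$. The corresponding values of $N\widehat{\rm se}^2$ converge to constants no smaller than $v_K$.

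Let $K_\infty$ be the set selected by applying the block tests to $T$. The boundaries of these tests have probability zero. The continuous mapping theorem gives
$$\{\sqrt N(\hat\tau_{\rm vs,L}-\tau),\hat K\}\rightsquigarrow(A_{K_\infty},K_\infty).$$
By symmetry, $A_{K_\infty}$ has mean zero. If all $\tau_i=0$, the same limit holds for $\hat\tau_{\rm vs,F}$, and both scaled variance estimators converge jointly with it to $v_{K_\infty}$.

**Proof of Theorem 3.** Write $D={\rm cov}(T)^{-1/2}T$ and $A-E(A\mid T)=v_{\rm L}^{1/2}\epsilon$. Then
$$A_K=v_{\rm L}^{1/2}\epsilon+\beta_K^\top D$$
for a fixed vector $\beta_K$ with $\|\beta_K\|^2=v_K-v_{\rm L}$. The set $K_\infty$ depends only on $D$.

*Part 1.* Given $D$, the variable $A_{K_\infty}$ is a shifted $\mathcal N(0,v_{\rm L})$ variable. A shift cannot increase the probability of $[-t,t]$, which proves the efficiency claim. The Cauchy–Schwarz inequality gives
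$$E(A_{K_\infty}^2)\le v_{\rm L}+J(v_{\rm N}-v_{\rm L}),\qquad A_K^2\le v_K(\epsilon^2+\|D\|^2)\quad\text{for all }K.$$
These prove the other two claims.

*Part 2.* Let $K$ be a union of blocks. The normal vector $(A_K,T_{K^c})$ is independent of $T_K$. For $A_K$, conditioning on $K_\infty=K$ therefore amounts to restricting $T_{K^c}$ to a symmetric convex set.

The Gaussian correlation inequality (Royen 2014) states that any two origin-symmetric convex sets are nonnegatively correlated under a centered normal law. Hence
$$P(|A_K|\le t\mid K_\infty=K)\ge P(|A_K|\le t)\ge P(|A|\le t).$$
Averaging over $K$ proves the efficiency claim. Taking $t=qv_K^{1/2}$ in the first inequality proves validity. ∎

**Proof of Theorem 4.**

*Step 1: the population.* It suffices to treat $J=2m$. For odd $J$, append an independent covariate with coefficient zero, which changes neither $A_{K_\infty}$ nor $v_{K_\infty}$.

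Fix $0<\sigma_1<\sigma_2$ with $(1+\sigma_1^2)^{-1}\le\rho$. Let $\Sigma$ be the covariance matrix of
$$U_{gj}=W+\sigma_g\xi_{gj}\qquad(g=1,2;\ j=1,\dots,m),$$
where $W$ and the infinite array $(\xi_{gj})$ are independent standard normal variables, also independent of $\epsilon$. All correlations between distinct coordinates lie in $[0,\rho]$.

Take the linear population with $\gamma_0=\gamma_1=\gamma$, where $\gamma$ equals $\kappa/\sqrt m$ on group 1 and $-\kappa/\sqrt m$ on group 2. Choose $\kappa>0$ so that
$$\gamma^\top\Sigma\gamma=\kappa^2(\sigma_1^2+\sigma_2^2)=R^2/(1-R^2).$$
This population has the required $R^2$, and $v_{\rm N}$ does not depend on $m$.

*Step 2: the limiting error.* We may write $\sqrt{e_0e_1}\,T=U$ and $\sqrt{e_0e_1}\,A=\epsilon+\gamma^\top U$. For fixed $K$ and $(g,j)\notin K$,
$$E(U_{gj}\mid U_K)=E(W\mid U_K)=:\hat W_K=\frac{\sum_{(g',j')\in K}U_{g'j'}/\sigma_{g'}^2}{1+\sum_{(g',j')\in K}1/\sigma_{g'}^2}.$$
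Covariate $(g,j)$ is selected exactly when $|U_{gj}|\ge c_g:=\{a(1+\sigma_g^2)\}^{1/2}$. Thus
$$\sqrt{e_0e_1}\,A_{K_\infty}=\epsilon+\frac\kappa{\sqrt m}\sum_{g=1}^2(-1)^{g-1}\sum_{j=1}^m(U_{gj}-\hat W_{K_\infty})\,1(|U_{gj}|<c_g).$$

For $G_g\sim\mathcal N(w,\sigma_g^2)$, define $P_g(w)=P(|G_g|<c_g)$ and
$$\omega(w)=\frac{\sum_g\sigma_g^{-2}E\{G_g1(|G_g|\ge c_g)\}}{\sum_g\sigma_g^{-2}\{1-P_g(w)\}},\qquad B_g(w)=E\left[\{G_g-\omega(w)\}1(|G_g|<c_g)\right].$$
Apply the strong law conditionally on $W$. As $m\to\infty$, almost surely $\hat W_{K_\infty}\to\omega(W)$ and
$$(e_0e_1/m)^{1/2}A_{K_\infty}\to\kappa\{B_1(W)-B_2(W)\}.\tag{S7}$$

*Step 3: the limit is almost surely nonzero.* Gaussian convolutions of functions of at most linear growth are real analytic, and the denominator of $\omega$ is positive. Hence $B_1-B_2$ is real analytic on $\mathbb R$.

As $w\to\infty$, we have $\omega(w)/w\to1$, so $B_g(w)\sim-wP_g(w)$. Moreover, $\log P_g(w)\sim-w^2/(2\sigma_g^2)$. Since $\sigma_1<\sigma_2$, it follows that $B_1(w)/B_2(w)\to0$. Therefore $B_1-B_2$ is not identically zero, and its zeros are countable. The limit in (S7) is nonzero almost surely.

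*Step 4: conclusion.* Fatou's lemma gives $\liminf_m E(A_{K_\infty}^2)/m>0$, which proves part 1. For part 2, the limit in $N$ equals
$$P(|A_{K_\infty}|\le k_Jv_{K_\infty}^{1/2})\le P(|A_{K_\infty}|\le k_Jv_{\rm N}^{1/2}).$$
The right side tends to zero by (S7) and Step 3, because $k_J=o(\sqrt m)$. ∎
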